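\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Image sequence interpolation with flow fields\\ of Sobolev order less than one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interpolation of two images by optimal control of a transport equation with a
divergence-free flow field is studied for an $H^s$ penalty with $s<1$. The state equation
is then ill-posed, and its solutions are taken to be those generated by incompressible
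generalized flows. In this class a minimizer exists for every $s>0$ and all square
integrable images, but it may lose contrast through mixing. The main result is that a
minimizer also exists among the solutions whose final image has the histogram of the initial
one. This is proven for $0<s<1/2$ and bounded images, provided that the target is locally
Lipschitz outside a closed null set and has nonzero gradient almost everywhere. For every
$0<s<1$ and every bounded initial image it is also proven for a dense $G_\delta$ set of
targets in $L^2$. For $s=0$ existence fails in general in both classes.
\end{abstract}

\section{Introduction}

To insert frames between two images $u_0$ and $u_T$, one can look for a motion which carries
$u_0$ close to $u_T$ and stop it on the way. While the method of Horn and Schunck \cite{HS}
estimates motion at a single instant, Borz\`i, Ito and Kunisch \cite{BIK} treat the flow field
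as the control in a transport equation. Chen and Lorenz \cite{CL} applied this approach to
interpolation. They proved that an optimal control exists for $BV$ images on a convex planar
domain, if the field is divergence-free and penalized in $H^3$. Their algorithms work with
$H^1$, and they proposed the study of discontinuous flow fields.

Jarde and Ulbrich \cite{JU} proved existence for bounded fields in $L^2(0,T;BV)$ with
divergence in $L^2(0,T;L^\infty)$. As far as we know, this is the lowest spatial regularity
for which the problem has been solved. Haubner and Clason \cite{HC} allow an exponentially
integrable divergence for Sobolev fields. These results require one full derivative of the
field, as a function or as a measure. They build on the theory of DiPerna and Lions
\cite{DL} and Ambrosio \cite{A}, in which the state is unique and depends compactly on the
control. With less than one derivative both properties fail: trajectories can branch, and a
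black and white image can be mixed to a uniform grey in finite time \cite{Ai,De}. One can
dispense with uniqueness by penalizing the images as well \cite{BDS}, but that is a different
model. For the kinetic energy as a penalty, Emerick, Igraszek and Bamieh \cite{EIB} argue
formally that the related mixing problem is ill-posed; see also \cite{LPS}.

In this paper we keep the divergence constraint and lower the penalty to $H^s$ with $0<s<1$,
on any bounded open set in dimension $d\ge2$. For $s<1/2$ this admits fields with jumps. We
describe the states by Brenier's generalized flows \cite{Br}. A compactness argument of a
standard kind gives a minimizer for all $s>0$ and all $L^2$ images
(Theorem~\ref{thm:relaxed}). This minimizer may profit from mixing, which no classical motion
can do. We therefore also require that the transported image has at time $T$ the histogram of
$u_0$, as it automatically does in \cite{CL}. This condition is not preserved under weak
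limits. Nevertheless a minimizer exists if $0<s<1/2$, both images are bounded, and $u_T$ is
locally Lipschitz outside a closed null set with $\nabla u_T\neq0$ almost everywhere
(Theorem~\ref{thm:main}). Thus the target may have edges, and neither regularity of $u_0$ nor
a large regularization parameter is needed. For all $0<s<1$ and bounded $u_0$ we obtain
existence for generic targets in $L^2$, and for $s=0$ we give a counterexample.

The main step is a necessary optimality condition for a relaxed problem
(Theorem~\ref{thm:nec}). For $s<1/2$ and bounded images, it excludes mixed grey values at
time $T$ wherever the target is locally Lipschitz with nonzero gradient. The reason is that
sorting mixed grey values in cells of size $a$ improves the match by a multiple of $a$, and
costs a multiple of $a^{2-2s}$. The difficulty is to do this inside a rough optimal flow.

\section{Modeling}

Let $\Omega\subset\R^d$, $d\geq2$, be bounded and open, and let $T,\lambda>0$ and
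$u_0,u_T\in L^2(\Omega)$. The state equation is
\begin{equation}\label{eq:transport}
\partial_tu+b\cdot\nabla u=0,\qquad u(0)=u_0,\qquad \dv b=0 .
\end{equation}
For $s\ge0$ let $H^s_{\rm div}$ be the space of divergence-free fields in $H^s(\R^d)^d$, and
let $Y_s$ be the subspace of those which vanish a.e.\ outside $\Omega$. For $0<s<1$ we use the
norm
\[
\|v\|_s^2=\|v\|_{L^2}^2+[v]_{\R^d}^2,\qquad
[v]_V^2=\int_V\int_V\frac{|v(x)-v(x')|^2}{|x-x'|^{d+2s}}\,dx\,dx' ,
\]
with inner product $\langle\cdot,\cdot\rangle_s$, and we write $[v]=[v]_{\R^d}$. For $s=0$ we
use the $L^2$ norm, and for $s\ge1$ any Hilbert norm on $Y_s$ equivalent to that of $H^s$. If
$s<1/2$, then $Y_s$ contains all bounded divergence-free fields in $BV(\R^d)^d$ which vanish
outside $\Omega$.

\begin{definition}
A \emph{flow} of $b\in L^2(0,T;Y_s)$ is a finite Borel measure $\eta$ on $C([0,T];\R^d)$ with
two properties. It is concentrated on absolutely continuous curves with
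$\dot\gamma=b(t,\gamma)$ a.e., and for every $t$ the law (image measure) of $\gamma(t)$ is the
Lebesgue measure on $\Omega$. The set of all such pairs $(b,\eta)$ is denoted by $\cP_s$.
\end{definition}

This notion does not depend on the Borel representative of $b$. Each curve carries the grey
value $g=u_0(\gamma(0))$. The \emph{state} $u(t,x)$ is the conditional mean of $g$ given
$\gamma(t)=x$. Differentiating $\int g\,\varphi(t,\gamma(t))\,d\eta$ for a test function
$\varphi$ shows that $u$ is a weak solution of \eqref{eq:transport}. The cost functional is
\begin{equation}\label{eq:J}
J(b,\eta)=\frac12\|u(T)-u_T\|_{L^2}^2+\frac\lambda2\int_0^T\|b(t)\|_s^2\,dt .
\end{equation}

Let $\sigma^2(y)$ be the conditional variance of $g$ given $\gamma(T)=y$. Then
$\int_\Omega\sigma^2=\|u_0\|_{L^2}^2-\|u(T)\|_{L^2}^2$. We call the pair \emph{lossless} if
$\sigma=0$, or equivalently if $u(T)$ and $u_0$ have the same histogram. The lossless pairs
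form the set $\cA_s$, and our problem is
\begin{equation}\label{eq:problem}
\min_{(b,\eta)\in\cA_s}J(b,\eta).
\end{equation}
If $b\in L^1(0,T;BV(\R^d)^d)$, then the flow is unique and is induced by a.e.\ invertible maps
\cite{DL,A}, so it is lossless. Hence $\cA_s=\cP_s$ for $s\ge1$, and for $s=3$ problem
\eqref{eq:problem} is the one of \cite{CL}.

We shall solve \eqref{eq:problem} by means of the relaxed functional
\begin{equation}\label{eq:Jbar}
\bar J=J+\frac12\int_\Omega\sigma^2
=\frac12\|u_0\|_{L^2}^2+\frac12\|u_T\|_{L^2}^2-\int g\,u_T(\gamma(T))\,d\eta
+\frac\lambda2\int_0^T\|b\|_s^2\,dt .
\end{equation}
Since $\bar J=J$ on $\cA_s$, a lossless minimizer of $\bar J$ on $\cP_s$ solves
\eqref{eq:problem}.

\section{Analysis of the Relaxed Problem}

We first give two constructions of flows, then split a flow field into a Lipschitz part and a
remainder, and finally minimize over $\cP_s$. By $S_a$ we denote convolution with a standard
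radial mollifier supported in $B(0,a)$. We use Bogovskii's operator $\mathcal B$
\cite[Section~III.3]{Ga}. On a bounded connected Lipschitz domain it is a bounded linear map
from the $L^2$ functions of mean zero to $H^1_0$ with $\dv\mathcal Bf=f$.

\subsection{Constructions of Flows}

We need the superposition principle \cite[Theorem~8.2.1]{AGS}. Let $(\varrho_t)$ be a narrowly
continuous family of finite nonnegative measures with $\partial_t\varrho+\dv(b\varrho)=0$ and
$\iint|b|^2d\varrho_t\,dt<\infty$. Then there is a measure on integral curves of $b$ under
which $\gamma(t)$ has the law $\varrho_t$ for all $t$. In particular, every control has a
flow.

\begin{lemma}[Completion]\label{lem:complete}
Let $(b,\eta)\in\cP_s$, and let $\tilde b\in L^2(0,T;Y_s)$ agree with $b$ for $t<t_0$. On a
Borel set $G$ of curves let a Borel map $\gamma\mapsto\tilde\gamma$ be given, where
$\tilde\gamma$ is an integral curve of $\tilde b$ equal to $\gamma$ on $[0,t_0]$. Suppose that
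for all $t$ the law of $\tilde\gamma(t)$ under $\eta|_G$ has a density $\varrho_t\le1_\Omega$.
Then there is a measure $\pi$ on pairs $(\gamma,\tilde\gamma)$ whose marginals are $\eta$ and a
flow $\tilde\eta$ of $\tilde b$, such that $\gamma=\tilde\gamma$ on $[0,t_0]$, and
$\tilde\gamma$ is the given curve if $\gamma\in G$.
\end{lemma}

\begin{proof}
The function $1_\Omega-\varrho_t$ is a nonnegative solution of the continuity equation for
$\tilde b$ on $[t_0,T]$. At time $t_0$ it is the density of $\gamma(t_0)$ under $\eta|_{G^c}$.
Represent it by the superposition principle, and attach the resulting curves to those of
$\eta|_{G^c}$, conditionally independently given the position at time $t_0$.
\end{proof}

The next lemma is a variant of the examples of Aizenman \cite{Ai} and Depauw \cite{De}.

\begin{lemma}[Branching]\label{lem:branch}
Let $0<s<1$. There is a bounded divergence-free field $p$ on $[0,1]\times\R^d$, vanishing
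outside $(0,1)^d$ and uniformly H\"older continuous in space with exponent $(1+s)/2$, which has
a flow $\nu$ on $(0,1)^d$ with the following property. For a curve $\beta$ put
$\Delta=\beta(1)-\beta(0)$, and let $\Delta'$ be $\Delta$ minus its conditional mean given
$\beta(0)$. Then
\begin{equation}\label{eq:cov}
\int\Delta\,d\nu=0,\qquad\int\Delta'\otimes\Delta\,d\nu=c_0\,\mathrm{Id}\quad\text{with }c_0>0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider the half-turn $(x_1,x_2)\mapsto(1-x_1,1-x_2)$ of the box
$(\frac14,\frac34)\times(0,1)^{d-1}$, extended by the identity. Let $A_j$ be the union of the
left halves, in the direction $x_1$, of the dyadic cubes of side $2^{-j}$. Performing the
rescaled half-turn in each of these cubes maps $A_j$ onto $A_{j+1}$.

To approximate the half-turn, map the box affinely onto $(-1,1)^d$ and put
$H=(x_1^n+x_2^n)^{2/n}$ with $n$ even. All nontrivial orbits of
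$\nabla^\perp H=(-\partial_2H,\partial_1H,0,\dots,0)$ have the same period $P\le4$, the area of
the planar set $\{H\le1\}$. Half a period sends $(x_1,x_2)$ to $-(x_1,x_2)$. Multiply
$\frac P2\nabla^\perp H$ by a cutoff function of $H,|x_3|,\dots,|x_d|$ which equals $1$ when
all of them are at most $1-1/n$, and $0$ when one of them is at least $1$. The result is
divergence-free, bounded by $C$ and $Cn$-Lipschitz. Its time-one map is the half-turn outside a
set of measure $C/n$.

For $j=0,1,\dots$ run this field in all dyadic cubes of side $2^{-j}$, with $n=n_0(j+1)^2$,
during consecutive intervals of length $c(j+1)^{-2}$ which fill $[0,1)$. At stage $j$ the field
is bounded by $C2^{-j}(j+1)^2$ and has Lipschitz constant $C(j+1)^4$. This gives the H\"older
bound. The flow maps converge uniformly to a measure preserving map $\Phi$ as $t\to1$. For
large $n_0$ the image of $A_0$ after $j$ stages differs from $A_j$ by a set of measure at most
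$1/4$. Since $1_{A_j}\rightharpoonup1/2$, the density of the image of $1_{A_0}dx$ under $\Phi$
has $L^1$ distance at most $1/4$ from $1/2$. It is therefore not an indicator function, so $x$
is not a.e.\ a function of $\Phi(x)$.

After reversing time we have a flow for which the positive semidefinite matrix
$\int\Delta'\otimes\Delta=\int\Delta'\otimes\Delta'$ is nonzero. Placing scaled copies of its
images under all symmetries of the cube into disjoint subcubes of equal size makes this matrix
a multiple of the identity. Finally, $\int\Delta\,d\nu=0$ because $\beta(0)$ and $\beta(1)$
have the same law.
\end{proof}

Lemma~\ref{lem:branch} allows us to \emph{sort} grey values. Let $u_0$ be bounded,
$(b,\eta)\in\cP_s$, and $V\subset\Omega$ open. Take a grid of mesh $a\le1$, and run in each grid
cube contained in $V$ a copy of $p$ rescaled to last for a time $t_*$. By the H\"older bound,
the resulting field $z'$ satisfies
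\begin{equation}\label{eq:sortcost}
|z'|\le Ca/t_*,\qquad\|z'\|_s\le Ca^{1-s}/t_* .
\end{equation}
A curve of $\eta$ with grey value $g$ and end point $y$ in such a cube is continued by a
rescaled curve $\beta$ which starts at $y$. We draw $\beta$ from the conditional law of $\nu$
given its starting point, multiplied by the density
\[
1+(g-u(T,y))\,\phi(y)\cdot\Delta' .
\]
Here $\phi$ is a Borel vector field, uniformly so small that the density is nonnegative. The
density has mean $1$ with respect to $\beta$, and also with respect to $g$ for fixed $y$.
Hence the continuations form a flow of $z'$. The new end point is $y+a\Delta$.

Now average over all shifts of the grid. If $\operatorname{dist}(y,V^c)>da$, then $\beta(0)$
becomes uniformly distributed. For bounded $f$, the mean contribution of such a point $y$ to
the increase of $\int g\,f(\text{end point})$ is therefore
\begin{equation}\label{eq:gain}
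\int\bigl(u(T,y)+\sigma^2(y)\,\phi(y)\cdot\Delta'\bigr)\bigl(f(y+a\Delta)-f(y)\bigr)\,d\nu .
\end{equation}

\subsection{Lipschitz Approximation of Flow Fields}

The following projection takes the place of a solenoidal Lipschitz truncation \cite{BDF}. Let
$0<s<1/2$, $0<r\le1$ and $\Lambda=r^{2s-1}$, and let $U$ be a ball or $\R^d$. The set
\[
K=\{v\in H^s_{\rm div}:\ \|v\|_{L^\infty(U)}\le\Lambda^{1/2},\
\|\nabla v\|_{L^\infty(U)}\le\Lambda\}
\]
is closed, convex and symmetric. For $f\in H^s_{\rm div}$ let $v$ be the nearest point of $K$,
and put
\[
w=f-v,\qquad E=E(f;r,U)=\|f\|_s^2-\|v\|_s^2 .
\]
We call $f=v+w$ the \emph{$(r,U)$-splitting} of $f$ and $E$ its \emph{excess}.

\begin{lemma}\label{lem:split}
We have $\|w\|_s^2\le E\le\|f\|_s^2$, and the following holds.
\begin{enumerate}
\item[(a)] For measurable $A\subset\Omega$ and $\kappa\ge1$,
\[
\int_A|w|\le C(\Lambda^{-1/2}+\kappa^{2s-1})E+C|A|^{1/2}(\kappa r)^sE^{1/2}.
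\]
\item[(b)] For $\phi\in C_c^\infty(\R^d)^d$ we have $|\int w\cdot\phi|\le C_\phi\Lambda^{-1/2}E$.
\item[(c)] Let $U=B(x_0,\rho)$ and $0<\delta<1$. There is a divergence-free field $e$, depending
linearly on $w$, with $e=0$ in $U$, $e=w$ outside $B(x_0,\rho+\delta)$, and
$\|e\|_{H^1(\R^d)}\le C\delta^{-k}\Lambda^{-1/2}E$. Here $k=k(d)\ge1$, and $C$ is locally
uniform in $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection satisfies $|\langle w,\psi\rangle_s|\le\langle w,v\rangle_s$ for $\psi\in K$,
and $E=\|w\|_s^2+2\langle w,v\rangle_s$. This gives the first claim. Let $\mathcal G$ be the
Fourier multiplier $(1+c_{d,s}|\xi|^{2s})^{-1}(\mathrm{Id}-\xi\otimes\xi/|\xi|^2)$, where
$1+c_{d,s}|\xi|^{2s}$ is the symbol of the norm. For $\phi\in L^2$ we have
$\mathcal G\phi\in H^s_{\rm div}$ and $\int w\cdot\phi=\langle w,\mathcal G\phi\rangle_s$. Hence
\begin{equation}\label{eq:dual}
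\Bigl|\int w\cdot\phi\Bigr|\le E\bigl(\Lambda^{-1/2}\|\mathcal G\phi\|_{L^\infty(U)}
+\Lambda^{-1}\|\nabla\mathcal G\phi\|_{L^\infty(U)}\bigr),
\end{equation}
which proves (b).

Decompose $\mathcal G$ dyadically in frequency. The low frequency part maps $L^2$ boundedly to
$W^{2,\infty}$. The part at frequency $2^j$, $j\geq1$, composed with $S_a$, has a kernel of
$L^1$ norm at most $C2^{-2sj}\min\{1,(2^ja)^{-1}\}$. As $0<2s<1$, summation gives
\[
\|\mathcal GS_a\phi\|_{L^\infty}\le C,\qquad\|\nabla\mathcal GS_a\phi\|_{L^\infty}\le Ca^{2s-1}
\qquad\text{for }|\phi|\le1_\Omega,\ a\le1 .
\]
With $a=\kappa r$, \eqref{eq:dual} bounds $\|S_aw\|_{L^1(\Omega)}$ by the first term in (a).
The second term comes from $\|w-S_aw\|_{L^2}\le Ca^s\|w\|_s$. If $\kappa r>1$, then (a) follows
from the Cauchy--Schwarz inequality.

For (c) write $B_\rho=B(x_0,\rho)$. The high frequency part of $\mathcal G$ has a smooth symbol
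of negative order. So the derivatives of order $i$ of its kernel are bounded by $C|x|^{-d-i}$
away from $0$. If $\phi$ is a test field supported outside $\overline{B_{\rho+\delta/2}}$, we
obtain $\|\mathcal G\phi\|_{C^2(U)}\le C\delta^{-d/2-2}\|\phi\|_{L^2}$. Applying
\eqref{eq:dual} to $\phi$ and to its first derivatives yields
\[
\|w\|_{H^1(\R^d\setminus\overline{B_{\rho+\delta/2}})}\le C\delta^{-d/2-2}\Lambda^{-1/2}E .
\]
Take a cutoff $\chi$ which is $0$ on $B_{\rho+2\delta/3}$ and $1$ outside $B_{\rho+\delta}$.
Since $\int\nabla\chi\cdot w=0$, we can put $e=\chi w-\mathcal B(\nabla\chi\cdot w)$, where
$\mathcal B$ acts on the shell $B_{\rho+\delta}\setminus\overline{B_\rho}$. We obtain this
operator from the one on a fixed shell by a radial change of variables and the Piola transform.
Its norm is then bounded by a power of $1/\delta$.
\end{proof}

\subsection{Existence of a Relaxed Minimizer}

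\begin{theorem}\label{thm:relaxed}
Let $s>0$ and $u_0,u_T\in L^2(\Omega)$. Then both $J$ and $\bar J$ attain their minimum on
$\cP_s$. For every minimizer, $\|b(t)\|_s$ is a.e.\ constant.
\end{theorem}

\begin{proof}
Along a minimizing sequence, $b_n$ is bounded in $L^2(0,T;Y_s)$. The measures $\eta_n$ are
tight, because $\iint|\dot\gamma|^2dt\,d\eta_n=\int\|b_n\|_{L^2}^2dt$. Pass to a subsequence
with $b_n\rightharpoonup b$ and $\eta_n\to\eta$ narrowly. The laws of $\gamma(t)$ are
preserved. For fixed $t$ and $a$,
\[
\int\Bigl|\gamma(t)-\gamma(0)-\int_0^tS_ab_n(t',\gamma(t'))\,dt'\Bigr|\,d\eta_n
\le Ca^{\min\{s,1\}} .
\]
As functions of $\gamma$, the inner integrals are uniformly bounded and uniformly Lipschitz,
and they converge pointwise. They thus converge uniformly on compact sets, and the inequality
holds for $(b,\eta)$. Letting $a\to0$ shows that $\eta$ is a flow of $b$. Approximating $u_0$
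and a test function in $L^2$ by continuous functions gives $u_n(T)\rightharpoonup u(T)$. So
\eqref{eq:J} and \eqref{eq:Jbar} are lower semicontinuous along the sequence.

For bounded $\varphi$ of mean zero and small $|\eps|$, introduce the new time variable
$\int_0^t(1+\eps\varphi)$. This leaves $u(T)$ and $\sigma$ unchanged, and turns the penalty
into $\frac\lambda2\int\|b\|_s^2/(1+\eps\varphi)\,dt$. Hence $\int\|b\|_s^2\varphi\,dt=0$ at a
minimizer.
\end{proof}

Some positive order is necessary.

\begin{proposition}\label{prop:zero}
Let $\Omega=(0,1)^d$, $u_0=1_{\{x_1<1/2\}}$ and $u_T=x_1$. For all $\lambda,T>0$, the
functional $J$ has no minimizer on $\cP_0$ and none on $\cA_0$.
\end{proposition}

\begin{proof}
Suppose that $(b,\eta)$ is a minimizer. Compress it by the factor $1/2$ in a direction $x_i$,
$i\ge2$, and place two copies side by side. This preserves the data term and losslessness. It
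halves the norm of $b_i$ and preserves the norms of the other components. Hence $b_i=0$ for
$i\ge2$. Then $\partial_1b_1=0$ in $\R^d$, and so $b=0$.

Now take a smooth compactly supported divergence-free field in a cube whose flow moves part of
the left half into the right half by time $T$. It strictly increases the first moment in $x_1$
of the left half. Put $n^{d-1}$ copies of side $1/n$ along $\{x_1=1/2\}$. They lower the data
term by $cn^{-2}$ and cost $Cn^{-3}$. Thus $b=0$ is not optimal.
\end{proof}

\section{A Necessary Optimality Condition}\label{sec:nec}

In this section $0<s<1/2$, the images are bounded, and $(b,\eta)$ minimizes $\bar J$ on
$\cP_s$. We write $B_\rho=B(x_0,\rho)$, and assume that $\overline{B_{5R}}\subset\Omega$ and that
$u_T$ is Lipschitz on $B_{5R}$. For small $\tau>0$, with $k$ from Lemma~\ref{lem:split}, put
\[
t_0=T-\tau,\qquad I=[t_0,T],\qquad\ell=\tau^{1/(1-2s)},\qquad\delta=\tau^{1/(4k)} .
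\]
Then $\ell^{2s-1}=1/\tau$ and $\tau\ell^{2s}=\ell$. At the length $\ell$, the gain and the cost
of sorting during $I$ are both of order $\ell$. We show that the excess of $b$ over $I$ at
lengths $L\ell$ is $O(\ell)$, and then that it is an arbitrarily small multiple of $\ell$ for
large $L$. This will leave room for sorting.

Constants $C$ may depend on the data, on $R$ and on the minimizer. Dependence on further
parameters is shown by subscripts. The symbol $o(\cdot)$ refers to $\tau\to0$ with all other
parameters fixed, and all estimates are meant for small $\tau$.

\subsection{A Bound for the Excess}

For a coupling $\pi$ as in Lemma~\ref{lem:complete} we write $y=\gamma(T)$ and
$\tilde y=\tilde\gamma(T)$. Minimality gives
\begin{equation}\label{eq:min}
0\le\bar J(\tilde b,\tilde\eta)-\bar J(b,\eta)
=\cL+\frac\lambda2\int_I(\|\tilde b\|_s^2-\|b\|_s^2)\,dt,\qquad
\cL=\int g\,(u_T(y)-u_T(\tilde y))\,d\pi .
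\end{equation}

Let $L\ge1$ and $R\le\rho\le4R$. Let $b=v+w$ be the $(L\ell,B_\rho)$-splitting at each time,
with excess $E$. Then $\Lambda=L^{2s-1}/\tau$. With $e$ from Lemma~\ref{lem:split}(c) define
$\hat b=v+e$ on $I$, and $\hat b=b$ before $t_0$. On $I$ this field equals $v$ in $B_\rho$ and
$b$ outside $B_{\rho+\delta}$. Since $\|b(t)\|_s\le C$, we have, uniformly in $t$,
\begin{equation}\label{eq:hat}
\|e\|_s\le C_L\tau^{1/4}E,\qquad\|b\|_s^2-\|\hat b\|_s^2=(1+o(1))E .
\end{equation}
We obtain a flow of $\hat b$ from Lemma~\ref{lem:complete} by keeping all curves which avoid
$\overline{B_{\rho+\delta}}$ during $I$.

To compare curves we use a second ball $W\subset B_{5R}$ and the $(\ell,W)$-splitting
$b=v^0+w^0$, with excess $E^0$. Put
\[
D(\gamma)=\int_I1_W(\gamma)\,|\dot\gamma-v^0(t,\gamma)|\,dt,
\]
and abbreviate $D(\gamma)$, $D(\tilde\gamma)$, $D(\gamma')$ by $D$, $\tilde D$, $D'$. The part
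of $\gamma|_I$ in $W$ has length at most $\tau^{1/2}+D$. We call $\gamma$ \emph{slow} if
$D\le\delta/2$. A slow curve which visits during $I$ a point at distance more than $\delta$
from $W^c$ stays in $W$, and has length less than $\delta$ on $I$. For two curves which stay in
$W$, Gronwall's lemma gives
\begin{equation}\label{eq:gronwall}
\max_I|\gamma-\gamma'|\le C\bigl(\min_I|\gamma-\gamma'|+D+D'\bigr).
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $f_L(\rho)=\ell^{-1}\int_IE(b(t);L\ell,B_\rho)\,dt$. Then $f_L(\rho)\le CL^{2s}$ for
$L\ge1$ and $R\le\rho\le3R$.
\end{lemma}

\begin{proof}
Let $R\le\rho\le4R$. Use the competitor $\hat b$ and $W=B_{\rho+3\delta}$. If
$\gamma\neq\tilde\gamma$ and both are slow, then both stay in $W$, and
$|y-\tilde y|\le C(D+\tilde D)$. In all cases, therefore,
\[
|u_T(y)-u_T(\tilde y)|\le C(D+\tilde D)+C\delta^{-2}(D^2+\tilde D^2).
\]
The velocities relative to $v^0$ are $w^0$ and $w^0-w+e$. By incompressibility,
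\eqref{eq:min} and \eqref{eq:hat},
\[
\int_IE\le C\int_I\int_\Omega(|w^0|+|w|+|e|)+C\delta^{-2}\tau\int_I(E+E^0).
\]
Here $\delta^{-2}\tau\le\tau^{1/2}$. Apply Lemma~\ref{lem:split}(a) to $w$ and $w^0$ with a
large fixed $\kappa$, and then Young's inequality. After absorbing the terms with $E$ we get
\[
f_L(\rho)\le\tfrac12f_1(\rho+3\delta)+CL^{2s}.
\]
Starting from $\rho\le3R$, we can iterate this $n=\lfloor R/(3\delta)\rfloor$ times, with $L=1$
after the first step. Since $f_1\le C\tau/\ell$ and $2^{-n}\tau/\ell\to0$, the claim follows.
\end{proof}

\subsection{Stability of the Data Term}

From now on $U=B_R$ and $W=B_{3R}$, and $v,w,e,E,\hat b$ refer to the $(L\ell,U)$-splitting. By
Lemma~\ref{lem:apriori}, $\int_IE^0\le C\ell$. For a time-dependent field $f$ put
\[
\omega_m(f)=\frac1\ell\int_I\ \sup_{A\subset\Omega,\,|A|\le m}\int_A|f(t,x)|\,dx\,dt .
\]
Suppose that a measure on tuples of curves has a flow as its $\gamma$-marginal. The integral of
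$\int_I|f(t,\gamma(t))|dt$ over an event of measure at most $m$ is then at most
$\ell\,\omega_m(f)$. Indeed, on that event $\gamma(t)$ has a density bounded by $1$ and of mass
at most $m$.

If $w^*$ is the remainder in an $(L\ell,\cdot)$-splitting whose excess has integral at most
$F\ell$ over $I$, then Lemma~\ref{lem:split}(a) gives
\begin{equation}\label{eq:omega}
\omega_m(w^*)\le C(\kappa^{2s-1}+o(1))F+C(\kappa L)^s(mF)^{1/2}\qquad(\kappa\ge1).
\end{equation}
In particular $\int D\,d\eta\le C\ell$.

\begin{definition}
A \emph{local variation} is a family, indexed by $\tau$, of fields $\tilde b=b+q$ and couplings
$\pi$ as in Lemma~\ref{lem:complete}, such that
\begin{enumerate}
\item[(i)] $q=0$ outside $I\times B_{R+\delta}$, and $\tilde\gamma=\gamma$ if $\gamma$ avoids
$\overline{B_{R+\delta}}$ during $I$;
\item[(ii)] $F=\ell^{-1}\int_I\|q\|_s^2\,dt$ is bounded, and
$\lim_{m\to0}\limsup_{\tau\to0}\omega_m(q)=0$;
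\item[(iii)] $\int_I\int q\cdot\phi\,dx\,dt=o(\ell)$ for every $\phi\in C_c^\infty(\R^d)^d$.
\end{enumerate}
Let $\pi_2$ be the law of two copies $(\gamma,\tilde\gamma)$ and $(\gamma',\tilde\gamma')$ of
$\pi$ which have the same $y$ and are conditionally independent given $y$. The
\emph{mismatch} of the variation is $\mu=\pi_2\{\tilde y\ne\tilde y'\}$.
\end{definition}

The next lemma shows that, to order $\ell$, a local variation can worsen the data term only by
separating curves which had the same end point.

\begin{lemma}\label{lem:stable}
For every local variation and every $\kappa\ge1$,
\[
\cL/\ell\le C\kappa^{2s-1}(1+F)+C\kappa^s\mu^{1/2}(1+F)^{1/2}+o(1),
\]
where $C$ does not depend on the variation.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the event that $\gamma$ or $\tilde\gamma$ is not slow. Then
\begin{equation}\label{eq:fast}
\int_{\mathcal O}(1+D+\tilde D)\,d\pi\le C\delta^{-2}\int(D+\tilde D)^2d\pi
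\le C\delta^{-2}\tau(1+F)\ell=o(\ell).
\end{equation}
Outside $\mathcal O$, either $\gamma=\tilde\gamma$, or both curves stay in $B_{2R}$ during $I$,
have length less than $\delta$ there, and satisfy
$\max_I|\gamma-\tilde\gamma|\le C(D+\tilde D)$. By (ii) and \eqref{eq:omega}, the functions
$(D+\tilde D)/\ell$ are uniformly integrable along every sequence $\tau\to0$. We write
$\cL=\cL_1+\cL_2$ according to $g=u(T,y)+(g-u(T,y))$.

We claim that $\cL_1=o(\ell)$. Replace $u(T)$ by some $\varphi\in C_c^\infty(W)$ which is
bounded by $\|u_0\|_{L^\infty}$ and close to $u(T)$ in $L^1(W)$. By \eqref{eq:fast} and uniform
integrability, the resulting error in $\cL_1/\ell$ has an arbitrarily small upper limit. Since
$y$ and $\tilde y$ have the same law,
\[
\int\varphi(y)(u_T(y)-u_T(\tilde y))\,d\pi=\int u_T(\tilde y)(\varphi(\tilde y)-\varphi(y))\,d\pi .
\]
With $\varphi$ now fixed, we may in the same way replace $u_T$ on the right by some
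$\psi\in C_c^\infty(W)$. It remains to estimate the value at $T$ of
$Z(t)=\int\psi(\tilde\gamma(t))\bigl(\varphi(\tilde\gamma(t))-\varphi(\gamma(t))\bigr)d\pi$. We
have $Z(t_0)=0$ and
\[
\dot Z=\int\Bigl[(\varphi(\tilde\gamma)-\varphi(\gamma))\nabla\psi(\tilde\gamma)\cdot\dot{\tilde\gamma}
+(\psi(\gamma)-\psi(\tilde\gamma))\nabla\varphi(\gamma)\cdot\dot\gamma\Bigr]d\pi
+\int\psi\nabla\varphi\cdot q\,dx .
\]
Integrate over $I$. The last term gives $o(\ell)$ by (iii). In the first term only the lengths
of the curves inside $W$ count. So $\mathcal O$ contributes $o(\ell)$ by \eqref{eq:fast}, and
its complement contributes at most $C_{\varphi,\psi}\,\delta\int(D+\tilde D)d\pi=o(\ell)$. This
proves the claim.

Under $\pi_2$, the function $g-u(T,y)$ has conditional mean zero given $(y,\tilde y')$. Hence
\[
\cL_2=\int(g-u(T,y))\,(u_T(\tilde y')-u_T(\tilde y))\,d\pi_2 .
\]
By \eqref{eq:fast} we may assume that all four curves are slow. If $\tilde y\ne\tilde y'$, then
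$\gamma$ or $\gamma'$ meets $\overline{B_{R+\delta}}$ during $I$. The four curves are linked at
times $t_0$ and $T$, so they all stay in $B_{2R}$. By \eqref{eq:gronwall},
$|\gamma(t_0)-\gamma'(t_0)|\le C(D+D')$. Let $q=v^q+w^q$ be the $(\ell,\R^d)$-splitting, whose
excess is at most $\|q\|_s^2$. Gronwall's lemma for the $2/\tau$-Lipschitz field $v^0+v^q$
gives
\[
|\tilde y-\tilde y'|\le C(D+D')
+C\int_I\bigl(|w^0+w^q|(t,\tilde\gamma)+|w^0+w^q|(t,\tilde\gamma')\bigr)\,dt .
\]
Therefore $\cL_2/\ell\le C\omega_\mu(w^0)+C\omega_\mu(w^q)+o(1)$. Now use \eqref{eq:omega} with
$L=1$.
\end{proof}

\begin{corollary}\label{cor:uniform}
Let $M(L)=\limsup_{\tau\to0}f_L(R)$. Then $M(L)\le C$ for all $L\ge1$. Moreover, for
$0<\vartheta\le1$,
\begin{equation}\label{eq:short}
\limsup_{\tau\to0}\frac1\ell\int_{T-\vartheta\tau}^TE\,dt\le C\vartheta^{1/(1-2s)} .
\end{equation}
\end{corollary}

\begin{proof}
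For fixed $L$ the competitor $\hat b$, with $q=e-w$, is a local variation. This follows from
Lemma~\ref{lem:apriori}, Lemma~\ref{lem:split}(b), \eqref{eq:hat} and \eqref{eq:omega}. It has
$F\le2f_L(R)$ and $\mu\le|\Omega|$. By \eqref{eq:min}, \eqref{eq:hat} and
Lemma~\ref{lem:stable},
\[
M(L)\le C\kappa^{2s-1}(1+M(L))+C\kappa^s(1+M(L))^{1/2}.
\]
Since $M(L)$ is finite, a large fixed $\kappa$ gives the first claim. For the second, apply the
first with $\vartheta\tau$ and $L\vartheta^{-1/(1-2s)}$ in place of $\tau$ and $L$. This leaves
$L\ell$, and hence $E$, unchanged.
\end{proof}

\subsection{Time Change of the Small Scales}

The exponent in \eqref{eq:short} exceeds $1$, so the small scales are almost at rest just
before time $T$. To exploit this, we change their speed without changing that of the large
scales.

\begin{lemma}\label{lem:time}
For every $0<\eps<1/10$ there is $L_\eps$ such that the following holds for $L\ge L_\eps$. For
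each $\tau$ let $\theta:I\to I$ be onto and piecewise affine with $0\le\dot\theta\le2$. Then
there is a local variation with $\mu\le C\eps$ and
\begin{equation}\label{eq:time}
\bar J(\tilde b,\tilde\eta)-\bar J(b,\eta)\le
\frac\lambda2\int_I\bigl(\dot\theta^2E(\theta)-E\bigr)\,dt+C\eps^{1/2-s}\ell .
\end{equation}
\end{lemma}

\begin{proof}
We choose $N$ large depending on $\eps$, then $L$ large depending on $N$, and then $\tau$ small.
By Corollary~\ref{cor:uniform}, $\int_IE$ and $\int_I\dot\theta^2E(\theta)$ are at most $C\ell$.

\emph{Step 1: moving boxes.} Let
\[
\Psi(a)=a^{-d}\int_I\int_{|h|\le da}\|w(t,\cdot+h)-w(t)\|_{L^2}^2\,dh\,dt .
\]
By Fubini's theorem, $\int_0^\infty a^{-2s}\Psi(a)\,da/a=C\int_I[w]^2\le C\ell$. Hence there is
$a\in[N\ell,N^2\ell]$ with $\Psi(a)\le Ca^{2s}\ell/\log N$. Put $Q=(-a/2,a/2)^d$ and
$Q'=(1-3\eps)Q$.

For $x\in B_{(1-2\eps)R}$ let $\xi_x$ and $\zeta_x$ be the trajectories of $S_ab$ and of $v$
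which start from $x$ at time $t_0$. The flow of $S_ab$ preserves the Lebesgue measure of $\R^d$,
and $\zeta_x$ has length at most $\tau^{1/2}$. Call $x$ \emph{good} if
$\xi_x(I)\subset B_{(1-\eps)R}$. By Chebyshev's inequality, the other points of
$B_{(1-2\eps)R}$ have measure at most $C_\eps\tau^2$. For good $x$, the balls of radius $da$
around $\xi_x(t)$ and $\zeta_x(t)$ lie in $B_{(1-\eps/2)R}$. For $h\in Q$ put
\[
c_x(t,h)=b(t,\xi_x(t)+h)-S_ab(t,\xi_x(t)),\qquad
\bar c_x(t,h)=v(t,\zeta_x(t)+h)-v(t,\zeta_x(t)).
\]
Define $c_x^w$ like $c_x$, with $w$ in place of $b$ and the same $\xi_x$. The fields
$c_x-c_x^w$ and $\bar c_x$ are $\Lambda$-Lipschitz on $Q$ and bounded by $C\Lambda a$.

There is a shift of the grid $a\mathbb Z^d$ for which at most $C_\eps\tau^2a^{-d}$ grid points
in $B_{(1-2\eps)R}$ are not good, and for which the set $X$ of good grid points satisfies
\begin{equation}\label{eq:grid}
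\sum_{x\in X}\int_I\dot\theta^2[c_x^w(\theta)]_Q^2\le\int_I\dot\theta^2E(\theta)+\eps\ell,\qquad
\sum_{x\in X}\int_I\|c_x^w\|_{L^2(Q)}^2\le\frac{C_\eps a^{2s}\ell}{\log N}.
\end{equation}
Indeed, averaging over shifts replaces sums by $a^{-d}\int dx$. As $x\mapsto\xi_x(t)$ preserves
measure, the two sums have means at most $\int_I\dot\theta^2[w(\theta)]^2$ and $C\Psi(a)$. By
Markov's inequality, the first bound in \eqref{eq:grid} holds with probability at least $c\eps$.
The other two requirements fail with a smaller total probability if $C_\eps$ is large.

\emph{Step 2: the new field.} Let $0\le\chi\le1$ be a cutoff which equals $1$ on $Q'$ and is
supported in $(1-2\eps)Q$. For a divergence-free field $c$ on $Q$ put
$\mathcal Tc=\chi c-\mathcal B(\nabla\chi\cdot c)$, with $\mathcal B$ on
$(1-2\eps)Q\setminus\overline{Q'}$. Extended by zero, $\mathcal Tc$ is divergence-free. It has
mean zero and equals $c$ on $Q'$. The product rule for differences and scaling give
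\[
\|\mathcal Tc\|_{L^2}\le C_\eps\|c\|_{L^2(Q)},\qquad
[\mathcal Tc]\le[c]_Q+C_\eps a^{-s}\|c\|_{L^2(Q)} .
\]
On $I$ define
\[
z_x(t,\zeta_x(t)+\cdot)=\mathcal T\bigl(\dot\theta(t)\,c_x(\theta(t))-\bar c_x(t)\bigr),\qquad
z=\sum_{x\in X}z_x,\qquad\tilde b=\hat b+z .
\]
We have $|\zeta_x-\zeta_{x'}-(x-x')|\le(\exp(\Lambda\tau)-1)|x-x'|$, and
$\Lambda\tau=L^{2s-1}$ is small. So the cubes $\zeta_x(t)+(1-2\eps)Q$ have mutual distance at
least $\eps a$. Young's convolution inequality for the mixed terms gives
$\|z\|_s^2\le\sum_x[z_x]^2+C_\eps a^{-2s}\|z\|_{L^2}^2$.

After summation over $X$ and integration over $I$, the Lipschitz fields $c_x-c_x^w$ and
$\bar c_x$ contribute to $[\cdot]_Q^2+a^{-2s}\|\cdot\|_{L^2(Q)}^2$ at most
\[
C\tau\Lambda^2a^{2-2s}\le CL^{4s-2}N^4\ell\le\ell/\log N .
\]
With \eqref{eq:grid} and Minkowski's inequality we conclude, for large $N$, that
\begin{gather}
\int_I\|z\|_s^2\le\int_I\dot\theta^2E(\theta)+2\eps\ell,\qquad
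\int_{\{\dot\theta=0\}}\|z\|_s^2\le\eps\ell,\label{eq:zs}\\
\int_I\Bigl(\|z\|_{L^2}^2+\sum_{x\in X}\|c_x\|_{L^2(Q)}^2\Bigr)\le a^{2s}\ell .\label{eq:z2}
\end{gather}
By \eqref{eq:z2}, $\omega_m(z)\le Nm^{1/2}$ and $\int_I\|z\|_{L^1}\le CN\ell$.

On fields supported in $B_{(1-\eps/2)R}$, the functional $\langle v,\cdot\rangle_s$ is
integration against the function
\[
x\mapsto v(x)+2\int(v(x)-v(x+h))\,|h|^{-d-2s}\,dh .
\]
On that ball this function is H\"older continuous with exponent $1-2s$ and constant
$C_\eps\Lambda$. To see this, cut the kernel smoothly at $|h|\approx\eps R/4$. The increment of
the near part between $x$ and $x'$ is at most $C\Lambda\int\min\{|h|,|x-x'|\}|h|^{-d-2s}dh$.
The far part is $C_\eps(\Lambda+\|v\|_{L^2})$-Lipschitz. Consequently
\begin{equation}\label{eq:cross}
|\langle v,f\rangle_s|\le C_\eps\Lambda a^{1-2s}\|f\|_{L^1}\le C_\eps(N^2/L)^{1-2s}\|f\|_{L^1}
\end{equation}
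whenever $f$ is a sum of fields of mean zero which live on disjoint sets of diameter at most
$da$ in that ball. For large $L$ we get $\int_I|\langle v,z\rangle_s|\le\eps\ell$. Together with
\eqref{eq:hat} and \eqref{eq:zs}, this yields
\begin{equation}\label{eq:energy}
\int_I(\|\tilde b\|_s^2-\|b\|_s^2)\le\int_I(\dot\theta^2E(\theta)-E)+C\eps\ell .
\end{equation}

\emph{Step 3: the new flow.} Since $e=0$ in $U$,
\begin{equation}\label{eq:inner}
\tilde b(t,\zeta_x(t)+h)=\dot\zeta_x(t)+\dot\theta(t)\,c_x(\theta(t),h)\qquad(h\in Q').
\end{equation}
Let $G_x$ be the set of curves with $\gamma(t)-\xi_x(t)\in Q'$ for all $t\in I$. These sets are
disjoint for $x\in X$. For $\gamma\in G_x$ and $t\in I$ put
\[
\tilde\gamma(t)=\zeta_x(t)+(\gamma-\xi_x)(\theta(t)).
\]
By \eqref{eq:inner} this is an integral curve of $\tilde b$. Under $\eta|_{G_x}$, the density of
$\tilde\gamma(t)$ is at most $1$ and vanishes outside $\zeta_x(t)+Q'\subset U$. We keep the
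curves which avoid $\overline{B_{R+\delta}}$ during $I$, and apply Lemma~\ref{lem:complete}.

This is a local variation with $q=e-w+z$ and $F\le C$. The part $e-w$ was treated in
Corollary~\ref{cor:uniform}. For $z$, condition (ii) was checked in Step~2, and (iii) follows
from $|\int z\cdot\phi|\le C_\phi a\|z\|_{L^1}$.

\emph{Step 4: the mismatch.} Curves which are not slow have measure $o(1)$. A slow curve which
meets $\overline{B_{R+\delta}}$ during $I$ has $\gamma(t_0)\in B_{R+2\delta}$. The cubes
$x+(1-4\eps)Q$, $x\in X$, cover this ball up to measure $C\eps$. If $\gamma(t_0)$ lies in such a
cube and $\gamma\notin G_x$, then
\[
\int_I1_Q(\gamma-\xi_x)\,|c_x(t,\gamma-\xi_x)|\,dt\ge\eps a/2 .
\]
By Chebyshev's inequality and \eqref{eq:z2}, all these curves together have measure at most
\[
C_\eps\tau a^{2s-2}\ell=C_\eps(\ell/a)^{2-2s}\le C_\eps/N .
\]
Thus, up to measure $C\eps$, each of $\gamma,\gamma'$ is slow, and is either kept or in some
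$G_x$.

If both are kept, or both lie in the same $G_x$, then $\tilde y=\tilde y'$. A kept curve and a
curve in $G_x$ cannot have the same end point. If the curves lie in different sets $G_x$, then
$3\eps a\le|\gamma(t_0)-\gamma'(t_0)|\le C(D+D')$ by \eqref{eq:gronwall}. This event has measure
at most $C\ell/(\eps a)\le C_\eps/N$. Hence $\mu\le C\eps$.

Lemma~\ref{lem:stable} with $\kappa=\eps^{-1/2}$ now gives $\cL\le C\eps^{1/2-s}\ell$. With
\eqref{eq:min} and \eqref{eq:energy}, this proves \eqref{eq:time}.
\end{proof}

\begin{corollary}\label{cor:vanish}
$M(L)\to0$ as $L\to\infty$.
\end{corollary}

\begin{proof}
Let $0<\vartheta<1$. Take $\theta$ with slope $2$ on $[T-\vartheta\tau/2,T]$, and with slope
$(1-\vartheta)/(1-\vartheta/2)\le1-\vartheta/2$ on the rest of $I$. The left side of
\eqref{eq:time} is nonnegative, so
\[
\frac\vartheta2\int_{t_0}^{T-\vartheta\tau}E\le\int_{T-\vartheta\tau}^TE+C\eps^{1/2-s}\ell .
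\]
By \eqref{eq:short}, $M(L)\le C\vartheta^{2s/(1-2s)}+C\eps^{1/2-s}/\vartheta$ for $L\ge L_\eps$.
Choose first $\vartheta$ and then $\eps$ small.
\end{proof}

\subsection{Exclusion of Mixed Grey Values}

\begin{theorem}[Necessary condition]\label{thm:nec}
Let $0<s<1/2$ and $u_0,u_T\in L^\infty(\Omega)$. Every minimizer of $\bar J$ on $\cP_s$ satisfies
$\sigma\nabla u_T=0$ a.e.\ in every open subset of $\Omega$ on which $u_T$ is locally Lipschitz.
\end{theorem}

\begin{proof}
It suffices to consider a ball $U$ as above. Put $\psi=1_U|\nabla u_T|^2$, and suppose that
$m_0=\int\sigma^2\psi>0$. Fix $0<\alpha<1$ and a small $\eps$. We use the construction of
Lemma~\ref{lem:time}, where $\theta$ has slope $2$ on the first half of $I$ and is constant on
the second half $I'$. By Corollary~\ref{cor:vanish} we can take $L$ so large that
$M(L)<\eps$. Then
\begin{equation}\label{eq:almost}
\bar J(\tilde b,\tilde\eta)\le\bar J(b,\eta)+C\eps^{1/2-s}\ell .
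\end{equation}

Let $\tilde u$ and $\tilde\sigma^2$ be the final state and the variance of the new pair. We
show that it is still mixed. We have $2m_0=\int(g-g')^2\psi(y)\,d\pi_2$. Both $y$ and $\tilde y$
have the Lebesgue measure as their law, and $y-\tilde y\to0$ in measure. Hence
$\int|\psi(y)-\psi(\tilde y)|\,d\pi\to0$. If $\tilde y=\tilde y'$, then
$(g-g')^2\le2(g-\tilde u(\tilde y))^2+2(g'-\tilde u(\tilde y'))^2$. Since $\mu\le C\eps$, it
follows that
\begin{equation}\label{eq:stillmixed}
\int\tilde\sigma^2\psi\ge m_0/2-C\eps .
\end{equation}

By \eqref{eq:inner}, the boxes $\zeta_x(t)+Q'$ and all curves in them move by translation during
$I'$. Let $V\subset U$ be the union of the boxes at time $T$, and let $V'$ be the set of its
points at distance more than $d\ell$ from $V^c$. Then $|U\setminus V'|\le C\eps+C/N\le C\eps$.
We sort the grey values of $\tilde\eta$ in $V$, with mesh $\alpha\ell$ and $\phi=c\nabla u_T$.
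Here $c>0$ depends only on $d$, $\|u_0\|_{L^\infty}$ and the Lipschitz constant of $u_T$.
Instead of doing so after time $T$, we do it during $I'$ in the frame of each moving box. This
gives a pair in $\cP_s$ with field $\tilde b+z'$, and with the same end points
$\tilde y+\alpha\ell\Delta$.

By \eqref{eq:sortcost} with $t_*=\tau/2$, we have $\int_{I'}\|z'\|_s^2\le C\alpha^{2-2s}\ell$
and $\int_{I'}\|z'\|_{L^1}\le C\ell$. Write $\tilde b=v+e+z$, and estimate the three inner
products with $z'$ by \eqref{eq:cross}, \eqref{eq:hat} and \eqref{eq:zs}. For large $L$, the
penalty increases by at most $C(\alpha^{2-2s}+\eps^{1/2})\ell$.

By Rademacher's theorem and dominated convergence,
\[
\int_U\int\Bigl|\frac{u_T(y+\alpha\ell\Delta)-u_T(y)}{\alpha\ell}-\nabla u_T(y)\cdot\Delta\Bigr|
\,d\nu\,dy\to0 .
\]
Use \eqref{eq:gain} for the pair $(\tilde b,\tilde\eta)$ with $f=u_T$, together with
\eqref{eq:cov}. The points of $V\setminus V'$ contribute an error of at most $C\eps\ell$. So for
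some shift of the grid the integral of $g\,u_T(\text{end point})$ increases by at least
\[
cc_0\alpha\ell\int_{V'}\tilde\sigma^2\psi-C\eps\ell-o(\ell)
\ge\Bigl(\frac{cc_0m_0}2\,\alpha-C\eps\Bigr)\ell ,
\]
where we used \eqref{eq:stillmixed}. With \eqref{eq:almost}, the minimality of $(b,\eta)$ gives
\[
\frac{cc_0m_0}2\,\alpha\le C\alpha^{2-2s}+C\eps^{1/2-s}.
\]
The constants depend neither on $\alpha$ nor on $\eps$. Let $\eps\to0$ and then $\alpha\to0$.
Since $2-2s>1$, this contradicts $m_0>0$.
\end{proof}

\section{Existence of a Minimizer}

We can now solve \eqref{eq:problem}. Part (b) below combines sorting with the classical approach
to generic existence through the differentiability of the value function \cite{As,EL}. Part (c)
is a known consequence of the DiPerna--Lions theory. It contains the theorem of \cite{CL} and is
stated for completeness.

\begin{theorem}[Existence of a minimizer]\label{thm:main}
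Let $\Omega\subset\R^d$, $d\ge2$, be bounded and open, and let $\lambda,T>0$. In each of the
following cases every minimizer of $\bar J$ on $\cP_s$ is lossless, and problem
\eqref{eq:problem} has a solution.
\begin{enumerate}
\item[(a)] $0<s<1/2$, the images are bounded, and $u_T$ is locally Lipschitz outside a
relatively closed null set, with $\nabla u_T\ne0$ a.e.
\item[(b)] $0<s<1$, $u_0$ is bounded, and $u_T$ belongs to a certain dense $G_\delta$ subset of
$L^2(\Omega)$, which depends on $u_0$, $s$, $\lambda$ and $T$.
\item[(c)] $s\ge1$ and $u_0,u_T\in L^2(\Omega)$.
\end{enumerate}
The existence statement in (a) is false for $s=0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:relaxed}, $\bar J$ has a minimizer $(b,\eta)$, and it suffices to show that
$\sigma=0$. In case (a) this is Theorem~\ref{thm:nec}, and in case (c) we have $\cA_s=\cP_s$.
The last assertion is Proposition~\ref{prop:zero}.

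For (b) consider the convex Lipschitz function
\[
\mathcal V(f)=\max_{\cP_s}\Bigl(\int_\Omega u(T)f\,dx-\frac\lambda2\int_0^T\|b\|_s^2\,dt\Bigr),
\qquad f\in L^2(\Omega).
\]
A continuous convex function on a Hilbert space is Fr\'echet differentiable on a dense
$G_\delta$ set \cite{As}. Let $u_T$ belong to this set. If a pair with final state $u^*$
minimizes $\bar J$ up to an error $\eps$, then
$\int(u^*-\mathcal V'(u_T))h\le o(\|h\|_{L^2})+\eps$ as $h\to0$, with a remainder independent of
the pair. Hence the final states of every minimizing sequence converge strongly to
$\mathcal V'(u_T)=u(T)$.

Put $t_*=a^{1-s}$, run $(b,\eta)$ within the time $T-t_*$, and then sort in $V=\Omega$ with mesh
$a$. By \eqref{eq:sortcost}, the penalty converges to that of $b$ as $a\to0$. The end points move
by at most $da$, so the new final states $u^a$ converge weakly to $u(T)$. We thus obtain a
minimizing sequence, whatever fields $\phi$ and grid shifts are used. For a fixed $\eps>0$ choose
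\[
f_a(y)=\sin(\eps y_1/a),\qquad\phi(y)=c\cos(\eps y_1/a)\,(1,0,\dots,0),
\]
with $c>0$ small. By \eqref{eq:gain} and \eqref{eq:cov}, suitable shifts give
\[
\liminf_{a\to0}\int_\Omega(u^a-u(T))f_a\,dy\ge\frac{cc_0\eps}2\int_\Omega\sigma^2-C\eps^2 .
\]
The left side is zero by strong convergence. Dividing by $\eps$ and letting $\eps\to0$ yields
$\sigma=0$.
\end{proof}

\begin{remark}
Let $u_T$ be bounded and locally Lipschitz outside a closed null set, as a pixel image is. Then
$u_T+\eps x_1$ satisfies the assumption in (a) for all but countably many $\eps$, because the
sets $\{\partial_1u_T=-\eps\}$ are disjoint.
\end{remark}

\section{Conclusion and Outlook}

The existence of an optimal incompressible motion does not require a well-posed state equation.
A penalty of any order $0<s<1/2$, which permits discontinuous flow fields, gives a lossless
minimizer for bounded images whose target satisfies the assumption of
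Theorem~\ref{thm:main}(a). Order zero does not.

Several questions remain open. For $1/2\le s<1$ we have solved \eqref{eq:problem} only for
generic targets. For $s<1/2$ we have not excluded mixing on flat parts of the target, nor treated
general $BV$ targets. Losslessness concerns the final time, and we make no claim on the
histogram or the $BV$ regularity of the intermediate images. Finally, we have not shown that for
$s<1$ the minimum in \eqref{eq:problem} equals the infimum over smooth flow fields.

\end{document}
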